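# Bose–Einstein-like condensation versus replica symmetry breaking in spherical spin glasses with site disorder: A rigorous approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the spherical mixed $p$-spin glass with Gaussian couplings and site disorder $\frac12\sum_i h_ix_i^2$. Its quadratic case is the lowest-eigenvector problem of a deformed Wigner matrix. Our main example has $h_i$ given by the quantiles of, or a sample from, the density $P(h)\propto h^n$ on $[0,\Delta]$, with $n\ge0$. For every finite mixture and every temperature $T\ge0$, we compute the free energy and the condensate fraction. We prove that condensation occurs for some $\Delta$ if and only if $n>1$. The whole condensate then sits on one site, even when replica symmetry is broken. For sampled fields, the free energy of the condensed phase obeys a Weibull law. For the pure $p$-spin model with $p\ge3$, the Parisi minimizer has full replica symmetry breaking somewhere in the phase diagram if and only if $1/(p-1)<n<2+\sqrt{4-6/p}$. For $1/(p-1)<n\le1$ and large $\Delta$, this glass replaces the condensate and appears exactly at the ideal condensation temperature. We also determine the limiting vibrational spectrum of the pure model at its ground state.

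## 1. Introduction

This paper concerns a spherical spin glass in which site $i$ carries an additional stiffness $h_i\ge0$. For two-body interactions, the ground state is the lowest eigenvector of a Wigner matrix with a diagonal deformation. Suppose that the $h_i$ have density proportional to $h^n$ on $[0,\Delta]$, with $n>1$ and $\Delta$ large. Then a finite fraction of the weight of this eigenvector sits on the softest site. Lee and Schnelli proved this, together with a Weibull law for the eigenvalue [1]. Ikeda described the transition with replicas, as a Bose–Einstein condensation [2].

The same mechanism is used to explain localized soft modes in mean-field models of amorphous solids [3, 4]. A quadratic energy, however, has no glassy landscape. Ref. [2] therefore asks whether the threshold $n>1$ is universal, what happens at positive temperature, and how condensation competes with the glass transition of the $p>2$ model. For $p=2$, Lee and Li obtained Weibull fluctuations at low temperature, under conditions that include $n>11$ [5]. The proofs in [1, 5] rest on the resolvent of a matrix, which is not available for $p>2$.

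We address these three questions for spherical models with Gaussian couplings. The threshold is $n>1$ for every mixture and every temperature, and the condensate occupies a single site in glassy phases too (Theorem 2). The competition also creates new phases. Without site disorder, the pure $p$-spin model has at most one step of replica symmetry breaking [6, 7]. With it, the model has full replica symmetry breaking in an exactly determined range of $n$ (Theorem 3).

Our free energy is derived from the multi-species Parisi formula of Bates and Sohn [8]. Its analysis uses optimality conditions of the type developed in [7, 9, 10]. Order parameters of the shape found here occur in the $2+p$ mixture [11]. Related functionals and Hessian spectra appear for elastic manifolds [12–14], and the annealed complexity of soft spins in an anisotropic well was computed in [15].

A limiting free energy cannot distinguish one site from $o(N)$ sites. For that purpose we prove a finite-$N$ bound of Imry–Ma type [16]. Its combination of a symmetry, Gaussian concentration and chaining is close in spirit to the argument of Ding and Zhuang for the random-field Ising model [17].

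Section 2 defines the model. Section 3 develops the variational formula and the finite-$N$ bound, and Sec. 4 applies them. Section 5 summarizes the results and lists what remains open.

## 2. Model

On the sphere $x\cdot x=N$, we consider

$$
H(x)=V(x)+\frac12\sum_{i=1}^Nh_ix_i^2,\qquad
V(x)=\sum_{p\ge2}\frac{\gamma_p}{N^{(p-1)/2}}\sum_{i_1,\dots,i_p}J_{i_1\dots i_p}x_{i_1}\cdots x_{i_p}.
\tag{1}
$$

The $J$'s are independent standard Gaussians, and the sum over $p$ is finite and nonzero. The covariance of $V$ is $N\xi(x\cdot y/N)$, where $\xi(q)=\sum_p\gamma_p^2q^p$ is the *mixture*.

The fields $0\le h_1\le\dots\le h_N\le\Delta$ are independent of $J$. We assume throughout that their empirical distribution converges to an atomless measure $P$ with support $[0,\Delta]$. For $\mu\ge0$ we write

$$
G_k(\mu)=\int\frac{P(dh)}{(h+\mu)^k}.
$$

The main example is

$$
P(dh)=(n+1)\Delta^{-n-1}h^n\,dh,\qquad n\ge0.\tag{2}
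$$

By *power-law fields* we mean either the quantiles $\bar h_i=\Delta((i-1)/N)^{1/(n+1)}$ or an ordered i.i.d. sample from (2). In this case $G_1(0)=1/T_c$ and $G_2(0)=\Delta_c^2/\Delta^2$, where

$$
T_c=\frac{n\Delta}{n+1},\qquad \Delta_c=\sqrt{\frac{n+1}{n-1}}\quad(\Delta_c=\infty\text{ for }n\le1).
$$

Here $T_c$ is the condensation temperature of the ideal model $V=0$.

Let $\sigma$ be the uniform probability measure on the sphere. The free energy is $f_N=-(T/N)\log\int e^{-H/T}d\sigma$ for $T>0$, and $f_N=\min H/N$ for $T=0$. In our statements, $x$ is a Gibbs sample, or any ground state if $T=0$. Limits are taken in probability as $N\to\infty$, and $\langle\cdot\rangle$ is the Gibbs average. Terms with a prefactor $T$ are omitted at $T=0$.

We use two standard facts. For fixed fields, $f_N$ has variance $O(1/N)$, by Gaussian concentration. Also, the usual net bound for Gaussian tensors gives, with probability at least $1-e^{-cN}$,

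$$
\sup_{|x|^2\le2N}\|\nabla^kV(x)\|_{\rm op}\le CN^{1-k/2},\qquad k=1,2,3.\tag{3}
$$

## 3. Theory

### 3.1 Free energy and occupation of the sites

The Lagrange multiplier of Ref. [2] now becomes a function on $[0,1]$:

$$
\mu(q)=\mu_0+\int_0^q\xi''(s)m(s)\,ds.\tag{4}
$$

We call $\mu$ *admissible* if $\mu_0\ge0$, $\mu(1)<\infty$, and $m$ is non-decreasing and right-continuous on $[0,1)$ with $0\le m\le1/T$. Equivalently, $\mu$ is a continuous, non-negative, non-decreasing, convex function of $u=\xi'(q)$, with slope at most $1/T$. Define

$$
\mathcal F(\mu)=\int_0^1\big[\mu(q)+\xi''(q)G_1(\mu(q))\big]dq-T\int P(dh)\log\frac{h+\mu(1)}T-T.\tag{5}
$$

**Theorem 1.** *For every $T\ge0$, $\mathcal F$ has a unique admissible minimizer $\mu$, and $f_N\to f=-\mathcal F(\mu)/2$. Moreover, weakly,*

$$
\frac1N\sum_ix_i^2\delta_{h_i}\to\theta\,\delta_0+\rho(h)P(dh),\tag{6}
$$

*where*

$$
\rho(h)=\frac T{h+\mu(1)}+\int_0^1\frac{\xi''(q)\,dq}{(h+\mu(q))^2},\qquad\theta=1-\int\rho\,dP\ge0.\tag{7}
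$$

We call $\theta$ the *condensate fraction*.

*Proof.* We use the following result [8, Theorem 1.3]. Consider a product of $M$ spheres whose dimensions have limiting proportions $\lambda_s>0$. Let a mixed Gaussian Hamiltonian on it have covariance asymptotic to $N\Xi(R)$, where $R$ is the vector of overlaps. Here $\Xi$ is a polynomial with non-negative coefficients and no constant or linear term, and it is convex on $[0,1]^M$. Put $\Xi_s=\partial_s\Xi/\lambda_s$ and $\Theta=R\cdot\nabla\Xi-\Xi$. Then $N^{-1}\log Z$ converges to

$$
\frac12\inf\left\{\sum_s\lambda_s\left[b_s-1-\log b_s+\int_0^1\frac{(\Xi_s\circ\Phi)'(t)}{b_s-d_s(t)}dt\right]-\int_0^1\alpha\,(\Theta\circ\Phi)'\,dt\right\},\tag{8}
$$

where $d_s(t)=\int_t^1\alpha\,(\Xi_s\circ\Phi)'$. The infimum is over distribution functions $\alpha$ on $[0,1]$, continuous non-decreasing maps $\Phi:[0,1]\to[0,1]^M$ with $\sum_s\lambda_s\Phi_s(t)=t$, and numbers $b_s>d_s(0)$.

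*Step 1: positive temperature.* Round the fields down to the values $a_s=(s-1)\epsilon$, $s=1,\dots,M$, where $\epsilon=\Delta/M$. This changes $f_N$ by at most $\epsilon/2$ and defines $M$ species with proportions $\lambda_s>0$.

Let $w_s=N^{-1}\sum_{i\in s}x_i^2$ and $r_s=w_s/\lambda_s$. Under $\sigma$, the vector $w$ has a Dirichlet law with large-deviation rate $-\frac12\sum_s\lambda_s\log r_s$. For fixed $w$ in the open simplex, (8) applies with $\Xi(R)=T^{-2}\xi(w\cdot R)$. In terms of $q=w\cdot\Phi(t)$,

$$
\Xi_s=T^{-2}r_s\xi'(q),\qquad\Theta=T^{-2}\big(q\xi'(q)-\xi(q)\big).
$$

Thus $\Phi$ disappears when $q$ is used as the integration variable. Set $m=\alpha/T$, $\nu(q)=\int_0^q\xi''m$ and $b_s=r_s(c_s+\nu(1))/T$, with $c_s>0$.

By (3), the restricted free energies are equicontinuous in $w$, so Laplace's method applies. The terms $\log r_s$ cancel, and $\nu(1)-\int q\,d\nu=\int\nu\,dq$. The rounded model therefore has

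$$
-2f^\epsilon=\sup_w\inf_{c,\nu}\left\{\sum_sw_s(c_s-a_s)+\int_0^1\nu\,dq+\sum_s\lambda_s\left[\int_0^1\frac{\xi''dq}{c_s+\nu}-T\log\frac{c_s+\nu(1)}T\right]-T\right\}.
$$

The expression in braces is linear in $w$ and convex in $(c,\nu)$. Its infimum is concave in $w$, so we may take the supremum over the closed simplex and apply the minimax theorem. The first term then becomes $\mu_0=\max_s(c_s-a_s)$, which is positive because $a_1=0$.

The other terms decrease in each $c_s$, so we may set $c_s=a_s+\mu_0$. Hence $-2f^\epsilon=\inf_{\mu_0>0}\mathcal F^\epsilon(\mu_0+\nu)$, where $\mathcal F^\epsilon$ is (5) for the rounded fields. We have $\mathcal F\le\mathcal F^\epsilon$ and $\mathcal F^\epsilon(\mu+\epsilon)\le\mathcal F(\mu)+\epsilon$. Letting $\epsilon\to0$ gives $-2f=\inf\mathcal F$.

*Step 2: zero temperature.* Integrating over a cap of radius $T\sqrt N$ around a ground state and using (3) gives $0\le f_N(T)-f_N(0)\le CT\log(1/T)$ for small $T$. It remains to show that $\inf\mathcal F_T\to\inf\mathcal F_0$.

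By adding a small constant to $\mu$ and truncating $m$, we may restrict $\inf\mathcal F_0$ to $\mu_0>0$ and bounded $m$. For such $\mu$ we have $\mathcal F_T(\mu)\to\mathcal F_0(\mu)$. Conversely, every $\mu$ admissible at temperature $T$ satisfies $\mu(1)\le\mathcal F_0(\mu)+\xi'(1)/T$. This gives $\mathcal F_T\ge(1-T)\mathcal F_0-CT\log(1/T)$.

*Step 3: the minimizer.* For $T>0$, minimizing sequences are bounded and uniformly Lipschitz, so Fatou's lemma gives a minimizer.

For $T=0$, they have bounded integrals. A subsequence therefore converges on $[0,1)$ to a non-decreasing function $\mu$, convex in $u$, with $\mathcal F(\mu)\le\inf\mathcal F$. The integrand of (5) increases with $\mu$ once $\mu\ge\sqrt{\xi''(1)}$. If $\mu$ reaches this value before $q=1$, we continue it by its tangent line in $u$. This gives a bounded minimizer.

Uniqueness follows from the strict convexity of $G_1$.

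*Step 4: occupation.* Let $\varphi$ be Lipschitz and vanish near $0$. For small $|t|$, the fields $h_i+t\varphi(h_i)$ satisfy our assumptions, with a new $\Delta$. Let $f_N^t\to f^t$ be their free energy. Using $\mu$ as a trial function gives

$$
f^t\ge f+\frac t2\int\varphi\rho\,dP-Ct^2.
$$

Put $X=N^{-1}\sum_i\varphi(h_i)x_i^2$. With probability tending to one, $tX/2\ge f_N^t-f_N-o(1)$. This is immediate at $T=0$. At $T>0$ it is Markov's inequality for $e^{-NtX/2T}$.

Taking $t\to0$ with both signs shows that $X\to\int\varphi\rho\,dP$. The left side of (6) is a probability measure, so its remaining mass converges to an atom at $0$. ∎

### 3.2 Saddle point conditions

For an admissible $\mu$, define

$$
g(q)=1-\xi''(q)G_2(\mu(q)),\qquad\Gamma(q)=\int_q^1g-TG_1(\mu(1)),\qquad\Lambda(q)=\int_q^1\xi''\Gamma.\tag{9}
$$

For the minimizer, (7) says that $\Gamma(0)=\theta\ge0$. In particular, $g$ is then integrable, and continuous on $(0,1]$.

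Let $\zeta$ be the measure with $\zeta([0,q])=m(q)$ for $q<1$. For $T>0$, we give $\zeta$ total mass $1/T$ on $[0,1]$ and call its support $\mathcal S$. For $T=0$, we set $\mathcal S=\operatorname{supp}\zeta\cup\{1\}$.

As usual, phases are named after the minimizer. It is replica symmetric (RS) if $\mathcal S$ is one point. It has one-step breaking (1RSB) if $\mathcal S$ is two points, and full breaking (FRSB) if $\mathcal S$ contains an interval.

**Lemma 1.** *An admissible $\mu$ is the minimizer if and only if $\Gamma(0)\ge0$, $\mu_0\Gamma(0)=0$, and every point of $\mathcal S$ minimizes $\Lambda$ on $[0,1]$. In that case $\Gamma=0$ on $\mathcal S$. With $q_0=\min\mathcal S$,*

$$
\theta=q_0-\xi'(q_0)G_2(\mu_0)\ \text{ if }q_0>0,\qquad\theta=0\ \text{ if }q_0=0.\tag{10}
$$

*Proof.* We may assume $\Gamma(0)\ge0$. The derivative of $\mathcal F$ from $\mu$ towards another admissible $\tilde\mu$ is

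$$
\int_0^1g\,(\tilde\mu-\mu)-TG_1(\mu(1))\big(\tilde\mu(1)-\mu(1)\big)=\Gamma(0)(\tilde\mu_0-\mu_0)+\int\Lambda\,d(\tilde\zeta-\zeta).
$$

Dominated convergence applies because the first half of the segment stays above $\mu/2$, and $G_k(\mu/2)\le2^kG_k(\mu)$. By convexity, $\mu$ is the minimizer exactly when this derivative is always non-negative. This is the stated condition. At $T=0$ the mass of $\tilde\zeta$ is free, which corresponds to $\min\Lambda=\Lambda(1)=0$.

Since $\Lambda'=-\xi''\Gamma$, we have $\Gamma=0$ on $\mathcal S\cap(0,1)$. If $\Gamma(0)>0$, then $\Lambda$ decreases near $0$, so $0\notin\mathcal S$. At $T=0$ we have $\Gamma(1)=0$. At $T>0$ we have $\Gamma(1)<0$, so $1\notin\mathcal S$.

Finally, $\theta=\Gamma(0)-\Gamma(q_0)=\int_0^{q_0}g$, and $\mu=\mu_0$ on $[0,q_0]$. ∎

### 3.3 An Imry–Ma bound

Theorem 1 does not say how many sites share the condensate. Suppose that we move weight $R^2$ from site $1$ to $k$ sites that are stiffer by $\eta$. This costs energy $\eta R^2/2$. We show that the disorder returns at most about $R\sqrt k$, however the other spins rearrange.

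**Lemma 2.** *There is a constant $C=C(\xi,T,\Delta)$ with the following property for large $N$. Fix the fields and a nonempty set $I\subset\{2,\dots,N\}$ with $|I|\le N/2$ and $\eta=\min_{i\in I}(h_i-h_1)>0$. With probability at least $1-N^{-3}$ over $J$, the bound*

$$
\sum_{i\in I}x_i^2\le C\,\frac{|I|+\log N}{\eta^2}\tag{11}
$$

*holds with Gibbs probability at least $1-N^{-3}$ if $T>0$, and for every ground state if $T=0$.*

*Proof.* Put $k=|I|$ and $\ell=k+\log N$. Write $x=(v,y)$, where $v=(x_1,z)$ and $z=(x_i)_{i\in I}$. Define

$$
\Psi(v)=T\log\int\exp\Big[-\frac1T\Big(V(v,y)+\frac12\sum_jh_jy_j^2\Big)\Big]\,dy,
$$

where $dy$ is the uniform probability measure on $|y|^2=N-|v|^2$. At $T=0$, $\Psi$ is minus the corresponding minimum.

*Step 1: increments.* Let $|v|=|v'|$. Define $A$ and $B$ by $V(v,\cdot)=A+B$ and $V(v',\cdot)=A-B$. The Gaussian processes $A$ and $B$ are uncorrelated because $|v|=|v'|$, so they are independent. Also,

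$$
\mathbb EB(y)^2=\frac N2\left[\xi(1)-\xi\Big(1-\frac{|v-v'|^2}{2N}\Big)\right]\le\frac{\xi'(1)}4|v-v'|^2.
$$

Given $A$, the difference $\Psi(v)-\Psi(v')$ is an odd function of $B$, so it has mean zero. It is $2$-Lipschitz in $B$ for the supremum norm. Gaussian concentration, conditionally on $A$, gives

$$
\mathbb P\big(|\Psi(v)-\Psi(v')|>t\big)\le2\exp\left[-\frac{t^2}{2\xi'(1)|v-v'|^2}\right].\tag{12}
$$

*Step 2: a uniform bound.* Let $v^\circ=(\pm|v|,0)$, with the sign of $x_1$. Then $|v-v^\circ|\le\sqrt2|z|$.

Fix $|v|$, the sign, and an integer $j\ge0$. The points with $|v-v^\circ|\le2^j$ lie in a ball of $\mathbb R^{k+1}$. By (12) and Dudley's inequality [18, Theorem 8.1.6], they all satisfy $|\Psi(v)-\Psi(v^\circ)|\le C2^j\sqrt\ell$, except with probability $2N^{-9}$.

We take a union bound over both signs, over $j\le\log_2N$, and over $|v|=\sqrt N\cos\phi$ with $\phi$ in a grid of spacing $1/N$. A change of $1/N$ in $\phi$ moves $x$ by at most $N^{-1/2}$, so by (3) it changes $\Psi$ by $O(1)$. Thus, with probability at least $1-N^{-3}$,

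$$
|\Psi(v)-\Psi(v^\circ)|\le C_1(1+|z|)\sqrt\ell\qquad\text{for all }v.\tag{13}
$$

*Step 3: energy and entropy.* Fix $|v|=r$ and the sign of $x_1$. On this hemisphere, the Gibbs density of $v$ is proportional to $e^{W/T}$, where

$$
W(v)=\Psi(v)-\Psi(v^\circ)-\frac12\sum_{i\in I}(h_i-h_1)z_i^2.
$$

Let $R=K\sqrt\ell/\eta$ with $K\ge\max(\Delta,8C_1)$. By (13), $W\le-\eta|z|^2/4$ whenever $|z|\ge R$. A ground state maximizes $W$ on its hemisphere, and $W(v^\circ)=0$. This proves (11) at $T=0$.

For $T>0$ we may assume $r\ge R\ge\sqrt\ell$. On $\{|z|\le\sqrt\ell\}$ we have $W\ge-C\ell$. Under the uniform measure on the hemisphere, $z$ has density proportional to $(1-|z|^2/r^2)^{-1/2}$. For $s\ge\sqrt\ell$, the set $\{|z|\le s\}$ therefore has at most $(4s/\sqrt\ell)^k$ times the measure of $\{|z|\le\sqrt\ell\}$. To see this, bound the density if $s\le r/2$, and integrate it over the whole ball otherwise.

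Summing over the shells $2^jR\le|z|<2^{j+1}R$, we bound the Gibbs probability of $|z|\ge R$ by

$$
\sum_{j\ge0}\exp\left[-\frac{4^jK^2\ell}{4T\eta}+\frac{C\ell}T+\ell\log\frac{2^{j+3}K}\eta\right].
$$

For large $K$, the exponent is at most $-4(j+1)\ell$, uniformly in $\eta\le\Delta$. The sum is then at most $N^{-3}$. ∎

## 4. Results

### 4.1 Deformed random matrix

As a check, take $\xi(q)=q^2/2$ and $T=0$. The integrand of (5) has no explicit dependence on $q$, so $\mu$ is constant. We obtain

$$
\lambda_{\min}=2f=-\min_{\mu\ge0}\big[\mu+G_1(\mu)\big],\qquad\rho(h)=\frac1{(h+\mu)^2},\qquad\theta=\big(1-G_2(0)\big)_+.
$$

These agree with Refs. [1, 2].

### 4.2 General mixture: condensation on a single site

**Theorem 2.** *Let $\xi$ be any mixture as in (1), and let $T\ge0$.*

*(a) If $G_2(0)=\infty$, then $\theta=0$ and $\max_ix_i^2/N\to0$.*

*(b) If $G_2(0)<\infty$, then $\theta\ge1-TG_1(0)-\xi'(1)G_2(0)$. If $T=0$ and $\xi'(1)G_2(0)<1<\xi''(1)G_2(0)$, then $\theta>0$ and replica symmetry is broken.*

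*(c) Suppose that*

$$
\frac1N\sum_{i\ge2}\frac1{(h_i-h_1)^2}\to G_2(0)<\infty,\qquad\frac{\log N}{N(h_2-h_1)^2}\to0.\tag{14}
$$

*Then $x_1^2/N\to\theta$ and $\max_{i\ge2}x_i^2/N\to0$. Power-law fields with $n>1$ satisfy (14).*

*(d) For i.i.d. power-law fields with $n>1$, there are deterministic numbers $c_N\to f$ such that*

$$
N^{1/(n+1)}(f_N-c_N)\to\frac{\theta\Delta}2\,Y\quad\text{in law},\qquad\mathbb P(Y>y)=e^{-y^{n+1}}\quad(y\ge0).
$$

For the power law, condensation thus occurs at large $\Delta$ when $n>1$, and never when $n\le1$. The ideal model condenses for all $n>0$, so an arbitrarily weak random interaction destroys its condensate when $0<n\le1$. The coexistence window in (b) is nonempty for every mixture that is not purely quadratic.

*Proof.* (a) Suppose $\theta>0$. Lemma 1 gives $\mu_0=0$ and $q_0>0$. Then $g=-\infty$ on $(0,q_0)$, which contradicts its integrability. Hence $\theta=0$. The limit in (6) has no atoms, so $\max_ix_i^2/N\to0$.

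(b) The inequality follows from (7) and $\mu\ge0$. In the stated window it gives $\theta>0$, so $\mu_0=0$. An RS minimizer would have $\mu\equiv0$ and $g(1)<0$. Then $\Lambda<0=\Lambda(1)$ just below $q=1$, contrary to Lemma 1.

(c) Fix a small $\epsilon$. Divide the sites $i\ge2$ with $h_i-h_1<\epsilon$ into dyadic classes according to $h_i-h_1$. By (14), there are $O(\log N)$ nonempty classes. Applying Lemma 2 to each gives

$$
\frac1N\sum_{\substack{i\ge2\\h_i-h_1<\epsilon}}x_i^2\le\frac CN\sum_{\substack{i\ge2\\h_i-h_1<\epsilon}}\frac1{(h_i-h_1)^2}+\frac{C\log N}{N(h_2-h_1)^2}\to C\int_0^\epsilon\frac{P(dh)}{h^2}.
$$

The limit vanishes as $\epsilon\to0$. Since $h_1\to0$, the atom in (6) belongs entirely to site $1$. The rest of the limit has no atoms, which gives the second claim.

For power-law fields, put $a=1/(n+1)<1/2$. The quantiles satisfy (14) by direct summation. An ordered sample can be written as $h_i=\Delta(E_i/E_{N+1})^a$, where $E_1<E_2<\cdots$ form a Poisson process of unit rate. By the law of the iterated logarithm, almost surely

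$$
h_i-h_1\ge c\,\bar h_i,\qquad|h_i-\bar h_i|\le C\,\bar h_i\,i^{-1/2}\log N\qquad(2\le i\le N),\tag{15}
$$

with random constants independent of $N$. The first bound and the convergence of the empirical distribution give (14).

(d) The function $f_N(h)$ is concave in the fields, with supergradient $\langle x_i^2\rangle/2N$. Hence $f_N(h)-f_N(\bar h)$ lies between the two values of

$$
\frac1{2N}\sum_i(h_i-\bar h_i)\langle x_i^2\rangle
$$

obtained with the Gibbs measures of $h$ and of $\bar h$. In both cases, (c) shows that the term $i=1$ is $h_1(\theta+o(1))/2$.

Lemma 2 for single sites and (15) bound the other terms by

$$
\frac{C\log^2N}N\sum_{i\le N}i^{-1/2}(N/i)^a=O(N^{-1/2}\log^2N)=o(N^{-a}).
$$

Take $c_N=\mathbb Ef_N(\bar h)$. Then $f_N(\bar h)-c_N=O(N^{-1/2})$ in probability, and $N^ah_1\to\Delta E_1^a$. The variable $E_1^a$ has the law of $Y$. ∎

### 4.3 Pure $p$-spin model: competition with the glass transition

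From now on, $\xi(q)=q^p/p$ with $p\ge3$, and $P$ is the power law (2). Thus $u=q^{p-1}$. The function $g$ has the sign of $U(\mu)-u$, where

$$
U(\mu)=\big[(p-1)G_2(\mu)\big]^{-(p-1)/(p-2)}.
$$

The phases are determined by the shape of this increasing function. Put

$$
n_-=\frac1{p-1},\qquad n_+=2+\sqrt{4-\frac6p}.
$$

**Lemma 3.** *There is a number $\mu_I\ge0$, proportional to $\Delta$, such that $U$ is strictly concave on $[0,\mu_I]$ and strictly convex on $[\mu_I,\infty)$. It is positive if and only if $n_-<n<n_+$.*

The proof is in the Appendix. We define two thresholds, which depend only on $n$ and $p$:

$$
\Delta_{\rm F}=\Delta\sqrt{(p-1)G_2(\mu_I)},\qquad\Delta_{\rm RS}=\Delta\sqrt{(p-1)G_2(0)}=\sqrt{p-1}\,\Delta_c.
$$

Then $\Delta_{\rm F}<\infty$ exactly when $n>n_-$, and $\Delta_{\rm F}<\Delta_{\rm RS}$ exactly when $n_-<n<n_+$.

Let $\mu_*(q)$ be the least $\mu\ge0$ with $U(\mu)\ge q^{p-1}$. It vanishes exactly for $q\le q_*=(\Delta/\Delta_{\rm RS})^{2/(p-2)}$.

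**Theorem 3.** *For the pure model with $p\ge3$ and the distribution (2), the following hold.*

*(a) For all $\Delta$ and $T$, we have $\mathcal S=[q_0,q_1]\cup\{q_2\}$ with $q_0\le q_1\le q_2$. Condensation occurs if and only if $q_0>0$. FRSB occurs for some $(\Delta,T)$ if and only if $n_-<n<n_+$.*

*(b) Let $\Delta\ge\Delta_{\rm F}$. If $T\ge T_c$, then $\mathcal S=\{0\}$. If $T<T_c$, then $\mathcal S=[q_0,q_1]$ and $\mu=\mu_*$ on $[0,q_1]$, where*

$$
q_0=\min\Big(q_*,\,1-\frac T{T_c}\Big),\qquad q_1+TG_1(\mu_*(q_1))=1.\tag{16}
$$

*In this case $\theta=q_0-q_0^{p-1}\Delta_c^2/\Delta^2$ for $n>1$.*

*(c) If $n<n_-$, then $\rho$ is bounded for each $\Delta$ and $T$. If $n_-<n<1$, $\Delta\ge\Delta_{\rm F}$ and $T<T_c$, then*

$$
\rho(h)\asymp h^{\kappa-2}\quad(h\to0),\qquad\kappa=\frac{(1-n)(p-1)}{p-2}.\tag{17}
$$

*(d) If $T=0$ and $\Delta<\Delta_{\rm F}$, then $q_1<q_2=1$. If in addition $\Delta$ is small enough, then $\mathcal S=\{0,1\}$ and $\theta=0$.*

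Part (b) shows two outcomes of the competition. For $1<n<n_+$ and $\Delta_{\rm F}\le\Delta<\Delta_{\rm RS}$, the system condenses at $T_c$ and becomes an FRSB glass at $T_c(1-q_*)$. Below this second temperature, the condensate is frozen at $\theta=\frac{p-2}{p-1}q_*$.

For $n_-<n\le1$ and $\Delta\ge\Delta_{\rm F}$, we have $q_*=0$. No condensate forms, and an FRSB glass appears exactly at $T_c$. For $n<1$, (17) shows that this whole phase is critical.

*Proof.* (a) On $[q_0,1]$, $\mu$ is strictly increasing. We may therefore regard $u$ as a concave function of $\mu$. It is affine on each gap of $\mathcal S$.

Let $(a,b)$ be a gap, with $a,b\in\mathcal S$. Since $U$ is nowhere affine, $\Lambda$ is not constant on it. By Lemma 1, $\Lambda$ is minimal at both ends, so $\Gamma$ takes a negative value and later a positive one. Also $\Gamma(a)=\Gamma(b)=0$ and $\Gamma'=-g$. Hence $U-u$ has the signs $+,-,+$ at three values $\mu'<\mu''<\mu'''$ in the gap.

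On the part of the gap below $\mu_I$, the function $U-u$ is concave, so it cannot return from negative to positive values there. Thus $\hat\mu=\max(\mu'',\mu_I)$ is smaller than $\mu'''$, and $U-u<0$ at $\hat\mu$.

On $[\hat\mu,\mu(1)]$, the function $U-u$ is convex, so it stays positive beyond $\mu'''$. Therefore

$$
g>0\quad\text{on }[b,1].\tag{18}
$$

It follows that $\Gamma<0$ on $(b,1]$, so $b=\max\mathcal S$. This proves the stated form of $\mathcal S$.

If $q_0<q_1$, then $g=0$ on $(q_0,q_1]$, so $u=U(\mu)$ there. Concavity of $u$ forces

$$
0<\mu(q_1)\le\mu_I.\tag{19}
$$

By Lemma 3, FRSB requires $n_-<n<n_+$. The converse follows from (b), with $T=0$ and $\Delta_{\rm F}\le\Delta<\Delta_{\rm RS}$.

If $q_0>0$, minimality of $\Lambda$ at $q_0$ gives $g(q_0)\ge0$. Then (10) gives $\theta\ge\frac{p-2}{p-1}q_0>0$. If $q_0=0$, it gives $\theta=0$.

(b) The condition $\Delta\ge\Delta_{\rm F}$ means $U(\mu_I)\ge1$. Hence $\mu_*$ is convex in $u\in[0,1]$, and strictly convex where it is positive. At $T=0$, $\mu_*$ is admissible and minimizes the integrand of (5) pointwise, which proves the claim.

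Let $0<T<T_c$, and put $\psi(q)=q+TG_1(\mu_*(q))$. Then $\psi'=1-Tm_*$, where $m_*=d\mu_*/du$. Thus $\psi$ is concave, with $\psi(0)=T/T_c<1<\psi(1)$. So (16) has a unique root $q_1$, and $m_*(q_1)<1/T$. We take $\mu=\mu_*$ on $[0,q_1]$ and $m=1/T$ afterwards. This function is admissible and has $\mathcal S=[q_0,q_1]$.

For $T\ge T_c$, we take instead $q_0=q_1=0$, $m\equiv1/T$ and $TG_1(\mu_0)=1$.

In both cases, integration of (9) gives

$$
\Gamma(q_1)=1-q_1-TG_1(\mu(q_1))=0.
$$

On $(0,q_1)$ we have $g\ge0$, with equality on $(q_0,q_1)$. Hence $\Gamma\ge0$ on $[0,q_0]$ and $\Gamma=0$ on $[q_0,q_1]$.

On $[q_1,1]$, the function $\mu-\mu_*$ is concave in $u$ and starts from a non-negative value. So $g$ can change sign only from positive to negative. Since $\Gamma(q_1)=0$ and $\Gamma(1)<0$, we get $\Gamma\le0$ on $[q_1,1]$.

Thus $\Lambda$ is minimal on $[q_0,q_1]$. Also $\Gamma(0)\ge0$ and $\mu_0\Gamma(0)=0$. Lemma 1 identifies the minimizer, and (10) gives $\theta$.

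(c) For $n<1$ we have $G_2(\mu)\asymp\mu^{n-1}$, so $U(\mu)\asymp\mu^\kappa$ as $\mu\to0$.

If $n<n_-$, then $\kappa>1$. By (a) and Theorem 2(a), $0$ is an isolated point of $\mathcal S$. So $\mu=\mu_0+mu$ near $0$, with $m>0$. If $\mu_0=0$, then $g<0$ near $0$ and $\Lambda$ decreases there, contrary to Lemma 1. Hence $\mu_0>0$ and $\rho$ is bounded.

In the second case, (b) gives $\mu\asymp u^{1/\kappa}$ for small $u$, with $0<\kappa<1$. Then (7) gives $\rho(h)\asymp\int_0^1(h+u^{1/\kappa})^{-2}du\asymp h^{\kappa-2}$.

(d) Now $U(\mu_I)<1$. Suppose that $\mathcal S=[q_0,1]$. If $q_0<1$, then $U(\mu(1))=1$, which contradicts (19). If $q_0=1$, the proof of (a) gives $\theta>0$ and $g(1)\ge0$. Then $\mu\equiv0$ and $U(0)\ge1$, again a contradiction. Hence $q_1<q_2=1$.

The trial function $1$ gives $\mathcal F(\mu)\le2$, so $\mu(1/2)\le4$. If $\mu_0=0$, convexity gives $\mu\le2^{p+1}u$ for $u\le2^{1-p}$. Then

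$$
\mathcal F(\mu)\ge\int_0^{2^{1-p}}\frac{du}{\Delta+2^{p+1}u},
$$

which exceeds $2$ for small $\Delta$. So $\mu_0>0$, and therefore $\theta=q_0=0$. Since $g(0^+)=1$, also $q_1=0$. ∎

### 4.4 Vibrational spectrum of the ground state

At a ground state $x$, the Hessian on the sphere is the restriction of $\nabla^2H(x)+L_N$ to $x^\perp$, where $L_N=-x\cdot\nabla H(x)/N$. We write its eigenvalues as $\omega^2$.

**Theorem 4.** *For the model of Theorem 3 at $T=0$, the empirical distribution of $\omega$ converges to a deterministic law with density $D(\omega)$. As $\omega\to0$,*

$$
D(\omega)\asymp\omega^{2n+1}\ \text{ if }\Delta>\Delta_{\rm RS},\qquad D(\omega)\asymp\omega^2\ \text{ if }\Delta_{\rm F}\le\Delta<\Delta_{\rm RS}.
$$

*If $\Delta<\Delta_{\rm F}$, then $D$ vanishes near $0$.*

*Proof.* Put $L(\mu)=\mu+(p-1)G_1(\mu)$. We first show that $L_N\to L(\mu(1))$. By Theorem 1 and rescaling, the minimum of $H/N$ on $|x|^2=rN$ tends to

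$$
-\frac12\min\int_0^r\big[\mu+\xi''G_1(\mu)\big]dq.
$$

By Theorem 3, the slope $m$ is bounded. So the minimizer for $r=1$, restricted or continued linearly in $u$, is a trial function. The limit above is therefore at least $f-\frac{r-1}2L(\mu(1))-o(|r-1|)$.

On the other hand, by (3) the minimum is at most

$$
\frac{H(\sqrt r\,x)}N=f_N-\frac{r-1}2L_N+O\big((r-1)^2\big).
$$

Taking both signs of $r-1$ proves the claim.

Next we use a standard net argument, as in [19]. For deterministic $x$, the restriction of $\nabla^2V(x)$ to $x^\perp$ is a GOE matrix with off-diagonal variance $(p-1)/N$. By interlacing and Pastur's theorem, the spectral distribution of $\nabla^2H(x)$ on $x^\perp$ tends to the free convolution of $P$ with the semicircle law of variance $p-1$.

For a Lipschitz test function, a fixed deviation from this limit has probability at most $e^{-cN^2}$, uniformly in $x$. An $\epsilon\sqrt N$-net of the sphere has only $e^{O(N)}$ points. A union bound and (3) with $k=3$ give convergence simultaneously for all $x$, including the ground state.

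The lower edge of this free convolution is $-\min_{\mu\ge0}L(\mu)=-L(\mu_*(1))$. Its density vanishes there with exponent $n$ if $(p-1)G_2(0)<1$, and with exponent $1/2$ if $(p-1)G_2(0)>1$; see [20] and [1, Sec. 2.3].

The limiting Hessian spectrum thus starts at $L(\mu(1))-L(\mu_*(1))$. For $\Delta\ge\Delta_{\rm F}$ this is zero, by Theorem 3(b), and passing from $\omega^2$ to $\omega$ gives the stated exponents. For $\Delta<\Delta_{\rm F}$, Theorem 3(d) and (18) give $\mu(1)>0$ and $g(1)>0$. Hence $\mu(1)>\mu_*(1)$, and the edge is positive. ∎

## 5. Summary and discussions

We have extended the condensation of the lowest eigenvector of a deformed random matrix to spherical spin glasses with Gaussian couplings. For every finite mixture and temperature, a condensate requires $\int P(dh)/h^2<\infty$. This condition is also sufficient once the fields are multiplied by a large constant. Under (14), the condensate occupies only the softest site, whether or not replica symmetry is broken.

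Since $V$ is isotropic, $\operatorname{diag}(h_i)$ may be replaced by any symmetric matrix with the same spectrum. For the lattice Laplacian in $d$ dimensions, the integral is finite exactly when $d>4$. The threshold $n>1$ is therefore the Imry–Ma threshold for a continuous symmetry.

For the pure model with $p\ge3$ and the distribution (2), the ground states are as follows.

| Range | Order parameter | Condensate | Limiting spectrum |
|---|---|---|---|
| $\Delta>\Delta_{\rm RS}$ | RS | yes | $\omega^{2n+1}$ |
| $\Delta_{\rm F}\le\Delta<\Delta_{\rm RS}$ | FRSB | if and only if $n>1$ | $\omega^2$ |
| $\Delta<\Delta_{\rm F}$ | 1RSB, or FRSB with a final step | if and only if $q_0>0$ | gapped |

The condensate can survive the glass transition, but the spectral edge of exponent $n$ that accompanies it in the RS phase does not.

Some questions remain open:

- Theorem 4 concerns eigenvalues only. We expect the softest Hessian eigenvectors to be localized for $\Delta>\Delta_{\rm RS}$, but we have not proved it.
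- For $\Delta<\Delta_{\rm F}$, Lemma 1 and Theorem 3(a) reduce the problem to finitely many parameters. We have not located the phase boundaries in this region.
- Our phases are defined through the minimizer of (5). We have not identified $T\zeta$ with the limiting overlap distribution of the pure model.
- Lemma 2 uses only the increment bound (12) and the gradient bound (3). It may therefore be useful for the Wishart and jamming models suggested in [2].

## Appendix. Shape of the function $U$

We prove Lemma 3. Differentiating twice shows that $U''$ has the sign of $Q_p-Q(\mu)$, where

$$
Q=\frac{G_2G_4}{G_3^2},\qquad Q_p=\frac{2(2p-3)}{3(p-2)}>1.
$$

The ratio $Q$ depends only on $\mu/\Delta$ and tends to $1$ as $\mu\to\infty$. It suffices to show that $Q$ is strictly decreasing, and that $Q(0^+)>Q_p$ exactly when $n_-<n<n_+$.

Substitute $h+\mu=\mu e^s$ and put $t=\log(1+\Delta/\mu)$. Then $Q=M_2M_4/M_3^2$, where

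$$
M_k=\int_0^te^{-ks}w(s)\,ds,\qquad w(s)=e^s(e^s-1)^n.
$$

We have $\partial_t\log M_k=1/Z(k)$, with $Z(k)=w(t)^{-1}\int_0^te^{ks}w(t-s)\,ds$. Hence

$$
\partial_t\log Q=\frac1{Z(2)}+\frac1{Z(4)}-\frac2{Z(3)}.\tag{A.1}
$$

For real $k$, let $X$ have density proportional to $e^{ks}w(t-s)$ on $[0,t]$. This density is log-concave because $n\ge0$. Its survival function $\bar F$ is therefore log-concave, so $\bar F(s+s')\le\bar F(s)\bar F(s')$. The inequality is strict when $s,s'<t<s+s'$.

Integrating over $s,s'\ge0$ gives the classical bound $\mathbb EX^2<2(\mathbb EX)^2$. This says that $ZZ''<2Z'^2$, so $1/Z$ is strictly convex. Thus (A.1) is positive, and $Q$ strictly decreases with $\mu$.

It remains to compute $Q(0^+)$. Up to a common factor, $G_k(\mu)$ behaves as $\mu\to0$ like:

- $\mathrm B(n+1,k-n-1)\,\mu^{n+1-k}$ if $k>n+1$, where $\mathrm B$ is the beta function;
- $\log(1/\mu)$ if $k=n+1$;
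- $\Delta^{n+1-k}/(n+1-k)$ if $k<n+1$.

Therefore

$$
Q(0^+)=\begin{cases}\dfrac{2(2-n)}{3(1-n)}&0\le n<1,\\[2mm]\infty&1\le n\le3,\\[1mm]\dfrac{(n-2)^2}{(n-1)(n-3)}&n>3.\end{cases}
$$

The first value exceeds $Q_p$ exactly when $n>1/(p-1)$. The last exceeds $Q_p$ exactly when $(n-2)^2<4-6/p$. ∎
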